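# Partially Secure Cascade Channel Synthesis and the Limits of Finite-Letter Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satpathy and Cuff found the rates of communication and common randomness needed to synthesize a memoryless channel along a cascade in which every link is tapped. They left gaps in the two three-node problems where only one link is tapped. We determine how far a single-letter solution can be extended. If every link except the first is tapped, we give the exact region for all finite alphabets and all cascade lengths. For three nodes it equals their inner bound. If any later link is untapped, no finite-letter formula with bounded auxiliary alphabets describes the region for all binary targets. This includes the cascade with no secrecy requirement. The proof computes an exact scaling limit of the region for a Markov chain of three bits. Repetition blocks are optimal in this limit, and their integer lengths produce infinitely many corners, which no such formula can do.

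## I. Introduction

This paper concerns channel synthesis along a cascade when an eavesdropper taps some of the links. The first node observes an i.i.d. source and the other nodes produce actions. The source and actions must be close in total variation to a prescribed i.i.d. law, even given the tapped messages. The resources are one message per link and common randomness shared by all nodes.

For two nodes, the tradeoff between these resources is due to Cuff [2] and Bennett et al. [3]. Satpathy and Cuff [1] solved cascades of any length with all links tapped, and observed that secrecy is what makes the problem tractable. They also examined three-node cascades with a single tapped link. For each choice of that link they obtained inner and outer bounds, without showing that they match [1, Theorems 2 and 3].

We resolve both cases. With the second link tapped, their inner bound is optimal. With the first link tapped, the gap cannot be closed by any finite-letter formula with bounded auxiliary alphabets, even for binary targets. For a cascade of any length, such a formula exists for all finite alphabets exactly when every link after the first is tapped.

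The cascade without secrecy was studied by Bloch and Kliewer [4] and by Vellambi, Kliewer and Bloch [5]. The latter solved it when common randomness is abundant, when intermediate nodes encode deterministically, and when the actions form a Markov chain and there is no common randomness. Our example is a Markov chain, and it rules out a formula for this problem at an intermediate rate of common randomness.

What should count as a single-letter formula was discussed by Körner [6]. Impossibility results are known for channels with memory [7], [8], and recently for Gaussian networks [9]. Our problem is memoryless, with three nodes and binary alphabets. The obstruction we use is o-minimality [10], which has also been applied to expressions for one-bit MIMO capacity [11]. Some restriction on formulas is needed, since Li [12] showed that quantifiers over unbounded alphabets can express very general capacity regions.

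The main work is a converse that detects the integrality of a block length in an arbitrary code. It adapts three known tools: the spread lemma [13]–[15], the decomposition of a distribution into spread pieces [16], [17], and the Friedgut–Kalai–Naor theorem [18]. We prove the versions that we need.

## II. Main Result

### A. Notation

Logarithms are natural and rates are in nats. We write $[n]=\{1,\dots,n\}$, $h(\cdot)$ for binary entropy, and $d(\cdot\|\cdot)$ for binary relative entropy. Markov chains are written $X-Y-Z$. A binary sequence is identified with the set of positions of its ones. For a random set $A$, we put $\langle A\rangle=\mathbb E|A|$.

### B. Problem-Specific Definitions

A cascade has $m\ge3$ nodes, and link $i$ carries a message $M_i$ of rate $R_i$ from node $i$ to node $i+1$. The target is a distribution $Q$ of $\mathbf S=(X,Y_1,\dots,Y_{m-1})$ on a finite alphabet $\mathcal S$. Node 1 observes $X^n\sim\prod Q_X$. All nodes share a uniform key $K$ of rate $R_0$, independent of $X^n$.

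A code generates $M_1$ from $(X^n,K)$, generates $M_{i+1}$ from $(M_i,K)$, and generates $Y_i^n$ from $(M_i,M_{i+1},K)$, where $M_m$ is constant. Each operation may use independent local randomness.

**Definition 1.** Let $\mathcal T\subseteq[m-1]$ be the set of tapped links. The region $\mathcal C_{\mathcal T}(Q)$ is the closure of the set of $(R_0,\dots,R_{m-1})$ for which some sequence of codes satisfies
$$\Big\|P_{\mathbf S^nM_{\mathcal T}}-P_{M_{\mathcal T}}\prod Q\Big\|_{TV}\to0 .$$

For $m=3$ we call the actions $Y$ and $Z$. The regions $\mathcal C_{loc1}$ and $\mathcal C_{loc2}$ of [1] are then $\mathcal C_{\{2\}}$ and $\mathcal C_{\{1\}}$.

**Definition 2.** Fix $\mathcal S$. A *finite-letter formula* for $\mathcal C_{\mathcal T}$ is a statement about $Q$ and the rates that holds exactly when the rates lie in $\mathcal C_{\mathcal T}(Q)$, and that is built from finitely many of the following:

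- existential and universal quantifiers, over real numbers and over distributions on fixed finite sets;
- Boolean connectives;
- polynomial equations and inequalities in the rates, real variables, probabilities and entropies of marginals.

This covers any fixed number of auxiliary variables with cardinality bounds, Markov constraints, min-max expressions, convex hulls and closures. It also covers the extension of any such expression to a fixed number of letters.

### C. Main Result

Let $m=3$, and consider the binary Markov chain
$$Y\sim\mathrm{Bern}(\theta),\qquad X=Y\cdot\mathrm{Bern}(p),\qquad Z=Y\cdot\mathrm{Bern}(q),\tag{1}$$
where the three coins are independent. We hold the first link at its smallest possible rate and define
$$F=\min\{R_2:(H(Y),\,I(X;Y),\,R_2)\in\mathcal C_{\{1\}}\},$$
$$F_0=\min\{R_2:(H(Y|X),\,I(X;Y),\,R_2)\in\mathcal C_{\emptyset}\}.$$
A one-time pad on the first link shows that $F\le F_0$. For fixed $\mu>0$ and large real $\ell$, set
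$$L=\ell^3,\qquad \theta=e^{-L},\qquad q=e^{-\ell},\qquad p=\sqrt{2\mu q/L}.\tag{2}$$

**Theorem 1.** *For the targets (1)–(2) and every $\mu>0$,*
$$\lim_{\ell\to\infty}\frac{H(Z)-F}{\theta q}=\lim_{\ell\to\infty}\frac{H(Z)-F_0}{\theta q}=\gamma(\mu),$$
*where*
$$\gamma(\mu)=\max_{B\in\{1,2,\dots\}}\big[\ln B-\mu(B-1)\big].$$

**Corollary 1.** *For three nodes and binary alphabets, neither $\mathcal C_{\{1\}}$ nor $\mathcal C_\emptyset$ has a finite-letter formula.*

*Proof.* A finite-letter formula is first-order definable in the real field with exponentiation. By Wilkie's theorem [10], every subset of $\mathbb R$ definable there is a finite union of points and intervals.

Definability is preserved by the substitution (1)–(2), by minima and by limits. A formula would therefore make $\gamma$ definable, and hence also the set where $\gamma$ is not differentiable. That set is $\{\ln(1+1/B):B\ge1\}$, which is infinite and contains no interval. ∎

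### D. Remarks

Both bounds in [1, Theorem 3] are formulas of this kind. Thus neither is tight in general, and neither can be made tight by adding finitely many bounded auxiliary variables or by passing to a fixed number of letters.

The corollary concerns formulas valid for all binary targets. It does not exclude a formula for a restricted class of targets, or an algorithm that approximates the region. The saving in Theorem 1 is of lower order than $H(Z)$, but an exact formula would have to reproduce it.

### E. Repetition Example

Here is the intuition for $\gamma$. Suppose that the last two nodes share a partition of the coordinates into blocks of length $B$ on which $Y$ is constant. To place a one in $Z^n$, node 2 only needs to name a block, and node 3 chooses the position inside it. This saves $\ln B$ nats for each one.

The partition is not free, because ones of $X^n$ tend to fall in the same block. Its correlation with the source costs about
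$$\tfrac12\theta p^2L(B-1)=\theta q\,\mu(B-1)$$
nats per letter on the second link. Theorem 1 says that no code improves on the best integer $B$ in this limit.

### F. Arbitrarily Long Cascades

**Theorem 2.** *Let $m\ge3$. If $\mathcal T\supseteq\{2,\dots,m-1\}$, then $\mathcal C_{\mathcal T}$ has a finite-letter formula for every finite alphabet. Otherwise it has none, even when the source and all actions are binary.*

The proof is in the appendix. The positive part combines [1, Section II-F] with the next result.

## III. No Secrecy on Link 1

Let $D_m$ be the set of distributions of $(\mathbf S,U_1,\dots,U_{m-1})$ such that $\mathbf S\sim Q$, each $U_{i+1}$ is a function of $U_i$, and
$$P_{\mathbf S|U_1}=P_{X|U_1}\prod_{i=1}^{m-1}P_{Y_i|U_i},\qquad|\mathcal U_i|\le(|\mathcal S|+m)^{m-i}.$$

**Theorem 3.** *For every finite-alphabet target, $\mathcal C_{\{2,\dots,m-1\}}$ is the set of rates that satisfy, for some distribution in $D_m$,*
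$$\begin{aligned}R_i&\ge I(X;U_i),\qquad 1\le i\le m-1,\\ R_0&\ge I(\mathbf S;U_2),\\ R_0+R_1&\ge I(\mathbf S;U_1)+I(X;U_2).\end{aligned}$$

For $m=3$, taking $U_1=(U,V)$ and $U_2=V$ gives the inner bound of [1, Theorem 2]. The coding scheme is theirs. The new step is the converse for the term $I(X;U_2)$, which their outer bound omits. It is proved in the appendix.

## IV. Achievability Proof of Theorem 1

### A. Soft-Covering

We use the superposition soft-covering lemma of [19]; see also [1, Lemma 2].

**Lemma 1.** *Let $A,U_1,\dots,U_j$ be finite random variables, with $U_{i+1}$ a function of $U_i$. Let $\rho_1\ge\dots\ge\rho_j$ satisfy $\rho_i>I(A;U_i)$. Draw $e^{n\rho_j}$ codewords from $\prod P_{U_j}$. Above each codeword of layer $i+1$, draw $e^{n(\rho_i-\rho_{i+1})}$ codewords through $\prod P_{U_i|U_{i+1}}$. Pass a uniform codeword of layer 1 through $\prod P_{A|U_1}$. The expected total variation between the output and $\prod P_A$ tends to zero.*

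As in [1, Section IV], we analyze an idealized distribution in which all indices are uniform and $X^n$ is generated from the selected codeword. Node 1 draws the indices from their idealized posterior given $(X^n,K)$. If the idealized $X^n$ is nearly i.i.d. and nearly independent of $K$, the operational and idealized distributions are close in total variation.

### B. An Inner Bound

The following is a special case of the type of scheme used in [5].

**Lemma 2.** *Let $X,Y,Z,V,W$ be finite, with $X-Y-(Z,V,W)$, $W-Y-Z$ and $Y-(V,W)-Z$. Then*
$$\big(H(Y|X),\ I(X;Y),\ I(X;W)+I(Y,Z;V|W)\big)\in\mathcal C_\emptyset .$$

*Proof.* Draw a superposition codebook $w^n(K,M_b)$, $y^n(K,M_b,M_a)$. Choose $R_0$, $R_b$ and $R_a+R_b$ slightly above $H(Y|X)$, $I(X;W)$ and $I(X;Y)$, respectively. In the idealized distribution, generate $(X^n,Z^n)$ memorylessly from $y^n$.

Lemma 1, applied for each key value, shows that $X^n$ is nearly i.i.d. and independent of $K$. Also $R_0+R_b>I(Y;W)$ and $R_0+R_a+R_b>H(Y)$. A second application therefore shows that $(X^n,Y^n,Z^n)$ is nearly i.i.d.

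Node 1 sends $(M_a,M_b)$ and node 2 forwards $M_b$. It remains to synthesize the channel from $y^n$ to $Z^n$ with $w^n$ known at both ends. By [2, Theorem II.1], a channel with $Y-V-Z$ can be synthesized without common randomness at any rate above $I(Y,Z;V)$. Apply this separately to the coordinates carrying each value of $W$, for a total rate just above $I(Y,Z;V|W)$. Averaged over the codebook, the selected pair $(w^n,y^n)$ is i.i.d., so the added expected error vanishes. ∎

### C. Repetition Blocks

**Lemma 3.** *Fix $B$. Let $\bar Y\sim\mathrm{Bern}(\theta)$ and $\bar X_i=\bar Y\cdot\mathrm{Bern}(x_i)$ for $i\in[B]$, with independent coins and $0<x_i\le p$. As $\ell\to\infty$,*
$$\sum_iH(\bar X_i)-H(\bar X^B)\le(1+o(1))\,\theta L\sum_{i<j}x_ix_j .$$

*Proof.* Let $P$ be the joint law, $P'$ the product of its marginals, and $\Sigma=\sum_{i<j}x_ix_j$. The left side is the sum over binary strings of $P\ln(P/P')-P+P'$.

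On a string with $j\ge2$ ones, $1\le P/P'\le e^{(j-1)L}$. These strings contribute at most $(1+O(p))\theta L\Sigma$. Each remaining term is at most $(P-P')^2/P'=O(p\theta\Sigma)$. ∎

We apply Lemma 2 to supersymbols $(X^n,Y^n,Z^n)$, where $B$ divides $n$. List the positions of the ones of $Y^n$ in random order, followed by the zeros in random order. Cut the list into blocks of length $B$, and let $W$ be the resulting unordered partition. At most one block is mixed, meaning that it contains both values.

Let $V$ record the number of ones of $Z^n$ in each block, together with the mixed block and the values of $Y^n$ on it. Given $(Y^n,V,W)$, the ones of $Z^n$ are placed uniformly among the ones of $Y^n$ in each block. Wherever the count is positive, those positions are known from $(V,W)$. Hence the Markov conditions of Lemma 2 hold.

Let $n\to\infty$ with $\ell$ fixed. Given $W$, each block consists of ones with probability tending to $\theta$, and is mixed with probability tending to zero. By symmetry among the blocks,
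$$H(Y^n|W)\ge\mathbb E\ln\binom{n/B}{\lfloor|Y^n|/B\rfloor}=\frac nBh(\theta)-o(n).$$
Take $x_i=p$ in Lemma 3. Bounding $H(Y^n|X^n,W)$ block by block gives
$$H(X^n|W)=H(Y^n|W)+H(X^n|Y^n)-H(Y^n|X^n,W)\ge\frac nBH(\bar X^B)-o(n).$$
With $o(1)$ now referring to $\ell\to\infty$, Lemma 3 yields
$$\limsup_n\tfrac1nI(X^n;W)\le\theta q\,[\mu(B-1)+o(1)].$$

The count in a block converges in law to $\bar Y\cdot\mathrm{Bin}(B,q)$. This variable is nonzero with probability at most $B\theta q$, and has entropy $o(1)$ given that it is nonzero. Therefore
$$\limsup_n\tfrac1nH(V|W)\le\tfrac1Bh(B\theta q)+o(\theta q)=h(\theta q)-\theta q\,[\ln B-o(1)].$$
Adding the last two bounds and choosing the best $B$ proves
$$F\le F_0\le H(Z)-\theta q\,[\gamma(\mu)-o(1)].$$

## V. Converse Proof of Theorem 1

### A. Reduction to Two Coupled Sets

Fix $\ell$. Take codes with $n\to\infty$, vanishing error, and rates tending to $(H(Y),I(X;Y),F)$. Put $U=(M_1,K)$.

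We have $\sum_tI(X_t;U)\le I(X^n;U)\le nI(X;Y)+o(n)$. Since $X_t-U-Y_t$, it follows that
$$\sum_t\mathbb E\,D(P_{X_t|U}\|P_{X_t|Y_t})=\sum_tI(X_t;U|Y_t)=o(n).$$
By Pinsker's inequality, thresholding $\mathbb P(X_t=1|U)$ at $p/2$ recovers $Y_t$ with vanishing average error. Fano's inequality gives $H(Y^n|U)=o(n)$.

Secrecy gives $I(\mathbf S^n;M_1)=o(n)$. Hence
$$nH(Y)+o(n)\ge I(\mathbf S^n;K|M_1)=nH(Y)+I(X^n,Z^n;U|Y^n)-o(n),$$
so $I(X^n,Z^n;K|Y^n)=o(n)$.

We make two replacements. First, maximally couple $\mathbf S^n$ to an exactly i.i.d. triple. Second, given $(Y^n,K)$, couple $(X^n,Z^n)$ to a pair with law $\prod Q_{XZ|Y}$. Marton's inequality [20] couples a law at divergence $D$ from a product law to that product law with expected Hamming distance at most $\sqrt{nD/2}$. Thus each replacement changes $o(n)$ coordinates on average, and changes each entropy by $o(n)$.

From now on, $X,Y,Z$ denote the resulting subsets of $[n]$. They have exactly the target law, and
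$$K-Y-(X,Z),\qquad I(X;K)=o(n),\qquad I(Y;Z|M_2,K)=o(n).$$
Let $Z'$ be a conditionally independent copy of $Z$ given $(Y,M_2,K)$. Then
$$H(Z|M_2,K)=H(Z'|Z,Y,M_2,K)+o(n)\le H(Z'|Z,Y,K)+o(n),$$
$$I(Y;Z'|Z,K)\le I(Y;M_2|Z,K)+I(Y,Z;Z'|M_2,K)=I(Y;M_2|Z,K)+o(n).$$
Since $q\le p$, we also have $I(Z;K)\le I(X;K)=o(n)$. Expanding $I(Y,Z;M_2|K)\le nF+o(n)$ now gives
$$n\,[h(\theta q)-F]\le H(Z'|Z,Y,K)-I(Y;Z'|Z,K)+o(n).\tag{3}$$

Call a random subset of $Y$ an *$x$-thinning* if, given $(Y,K)$, it contains each element of $Y$ independently with probability $x$. Call it *fresh* if, given $Y$, it is independent of all variables introduced before it. Put
$$N=\theta n,\qquad\nu=qN=\langle Z\rangle .$$
For the rest of this section, constants in $O(\cdot)$ depend only on $\mu$. The symbol $o(\cdot)$ refers to $\ell\to\infty$, uniformly in $n$ and in the joint distribution.

**Proposition 1.** *Let $Y$ be i.i.d. $\mathrm{Bern}(\theta)$ and let $\nu\ge\ell$. Suppose that a $p$-thinning $X$ satisfies $I(X;K)\le\nu/\ell$. Then any two $q$-thinnings $Z,Z'$, however coupled, satisfy*
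$$H(Z'|Z,Y,K)-I(Y;Z'|Z,K)\le[\gamma(\mu)+o(1)]\,\nu .$$

The hypotheses hold for large $n$, so this proposition and (3) prove the converse. To prove it, we find a graph along which most of $Z$ is matched to $Z'$. A vertex with $j$ other out-neighbors in $Y$ will contribute at most $\ln(1+j)$ to the first term, and at least about $\mu j$ to the second.

Write $J=I(Y;Z'|Z,K)$. We may assume that the left side in Proposition 1 is positive. Then $J\le Nh(q)=O(\nu\ell)$, and so
$$H(Z|Z',K)=H(Z'|Z,K)=O(\nu\ell).\tag{4}$$
We use the parameters
$$x_0=p/\ell,\qquad\delta=\ell^{-1/4},\qquad r=\lceil\ell^{1/24}\rceil .$$

### B. Entropy Bounds

Let $A\subseteq\Omega$, where the set $\Omega$ and positive weights $c_t$ are determined by a variable $G$. Comparing the law of $A$ with the law proportional to $\prod_{t\in A}c_t$ gives
$$H(A|G)\le\mathbb E\sum_{t\in A}\ln\frac1{c_t}+\mathbb E\sum_{t\in\Omega}c_t.\tag{5}$$
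In particular,
$$H(A)\le(L+\ell)\langle A\rangle+\nu\qquad(A\subseteq[n]),\tag{6}$$
$$H(A|Y)\le(\ell+\ln\ell)\langle A\rangle+\nu/\ell\qquad(A\subseteq Y),\tag{7}$$
$$H(A|Z)\le\langle A\rangle\ln\ell+\nu/\ell\qquad(A\subseteq Z).\tag{8}$$
We also use the trivial bound $H(A|\Omega)\le\langle\Omega\rangle$.

In the other direction, suppose that $A$ is contained in a $q$-thinning. Then $\mathbb P(A=a|Y,K)\le q^{|a|}$, so
$$H(A|Y,K)\ge\ell\langle A\rangle.\tag{9}$$

Conditionally independent thinnings with total rate at most $x$ can be simulated by independently labeling the points of one $x$-thinning. If the total rate is at most $p$, they therefore carry at most $\nu/\ell$ nats of information about $K$.

**Lemma 4.**

*(a) Let $\hat X$ and $X_*$ be thinnings of total rate at most $p$, independent given $(Y,K)$. The set $X_*$ may be empty. Every random set $A\subseteq\hat X$ satisfies*
$$H(A|X_*,K)\ge L\langle A\rangle-O(\nu).$$

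*(b) Let $\Lambda\subseteq[n]$ be determined by $K$, independent randomness, fresh thinnings of total rate at most $p/2$, and three arbitrary random sets $A_1,A_2,A_3\subseteq[n]$. If $\langle\Lambda\rangle\le Ne^{3\delta L}$, then*
$$\langle Z'\cap\Lambda\rangle\le\sum_i\langle A_i\rangle+O(\delta\nu).$$

*Proof.* (a) Lemma 3 gives $I(\hat X;X_*)=O(Np^2L)=O(\nu)$. Hence $H(\hat X|X_*,K)\ge H(\hat X)-O(\nu)$. If $\hat X$ has rate $x$, concavity of $h$ gives
$$H(\hat X\setminus A)\le nh\big(x\theta-\langle A\rangle/n\big)\le H(\hat X)-L\langle A\rangle .$$
The claim follows because $A$ and $\hat X\setminus A$ determine $\hat X$.

(b) Simulate the fresh thinnings from a single one. Given it, $K$ and the independent randomness, part (a) shows that $Z'$ has entropy at least $L\nu-O(\nu)$.

Now describe the sets $A_i$ and $Z'\setminus\Lambda$ using (6). Describe $Z'\cap\Lambda$ using (5) with $c_t=qe^{-3\delta L}$. The total is at most
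$$(L+\ell)\Big(\sum_i\langle A_i\rangle+\nu-\langle Z'\cap\Lambda\rangle\Big)+(3\delta L+\ell+5)\nu .$$
Comparing the two bounds proves the claim. ∎

### C. Witness Sets

The next lemma combines the decomposition of [16], [17] with the argument of Mossel, Niles-Weed, Sun and Zadik [15].

**Lemma 5.** *Let $E$ be a random subset of a finite set, and let $0<\kappa<x<1$. There are a subset $U\subseteq E$ determined by $E$, and a jointly distributed i.i.d. $\mathrm{Bern}(x)$ set $X_*$ independent of $U$, such that*
$$H(U)\le\langle U\rangle\ln\frac1\kappa+1,\qquad\langle E\setminus(U\cup X_*)\rangle\le\frac{e\kappa}x\langle E\rangle .$$

*Proof.* Assign the values of $E$ in stages. At stage $j$, let $\mathcal R_j$ be the unassigned values and $\rho_j>0$ their probability. Choose $U_j$ to maximize
$$\kappa^{-|U_j|}\,\mathbb P(E\in\mathcal R_j,\ E\supseteq U_j),$$
and put $U=U_j$ on this event. The sets $U_j$ are distinct.

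Comparison with the empty set gives $\mathbb P(U=U_j)\ge\kappa^{|U_j|}\rho_j$. The entropy bound follows, since
$$\sum_j(\rho_j-\rho_{j+1})\ln(1/\rho_j)\le\int_0^1\ln(1/\rho)\,d\rho=1.$$

Fix a value of $U$, and let $\pi$ be the conditional law of $E\setminus U$. Comparison with supersets shows that $A\sim\pi$ satisfies $\mathbb P(S\subseteq A)\le\kappa^{|S|}$ for every $S$.

Draw $A\sim\pi$ and $X_*$ independently, and draw $A'$ from the posterior of $A$ given $A\cup X_*$. Then $A'\sim\pi$ and $A'\setminus X_*\subseteq A\cap A'$. The normalizing constant of this posterior is
$$\Xi=\sum_{a\subseteq A\cup X_*}\pi(a)x^{-|a|}.$$
It is the likelihood ratio of $A\cup X_*$ against a $\mathrm{Bern}(x)$ set, so $\mathbb E\ln\Xi\ge0$. Moreover,
$$\mathbb E\big[\Xi\,e^{|A\cap A'|}\,\big|\,A\big]=\sum_a\pi(a)(e/x)^{|A\cap a|}\le(1+e\kappa/x)^{|A|}.$$
Jensen's inequality gives $\langle A\cap A'\rangle\le(e\kappa/x)\langle A\rangle$. Couple $(E\setminus U,X_*)$ as $(A',X_*)$. ∎

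We now show that any part of $Z'$ is nearly equivalent to a part of $Z$ of about the same size.

**Lemma 6.** *Let $A\subseteq Z'$ be a random set, and put $\varepsilon_A=\langle A\rangle\ln\ell+\nu/\ell$. There is a set $W\subseteq Z$, determined by $(K,Y,Z,A)$, such that*

*(i) $\langle W\rangle\le\langle A\rangle+O(\varepsilon_A/\ell)$;*

*(ii) $H(A|W,Y,K)=O(\varepsilon_A)$;*

*(iii) $H(W|A,X_0,K)=O(L\varepsilon_A/\ell)$ for a fresh $x_0$-thinning $X_0$.*

*The same holds with $Z$ and $Z'$ interchanged.*

*Proof.* Suppose first that $A\cap Z=\emptyset$. Given $(Y,K)$, apply Lemma 5 on $Y\times\{1,2\}$ to $(Z\times\{1\})\cup(A\times\{2\})$. Take $\kappa=x_0/L$, and choose $x$ with $1-(1-x)^2=x_0$.

Projecting to $Y$, we obtain sets $W\subseteq Z$ and $A_1\subseteq A$, and an $x_0$-thinning $X_*$ independent of $(W,A_1)$ given $(Y,K)$. The uncovered set
$$E_0=(Z\cup A)\setminus(W\cup A_1\cup X_*)$$
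has $\langle E_0\rangle=O(\nu/L)$.

*The set $A_1$ is almost all of $A$.* Draw $\hat Z$ from the law of $Z$ given $(W,Y,K)$, using independent randomness. Then $\hat Z\cup X_*$ is a thinning of rate at most $p$. It contains $C=(Z\cup A)\setminus(A_1\cup E_0)$. Since $C\subseteq Z\cup Z'$, Lemma 4(a), (4) and (6) give
$$L\langle C\rangle-O(\nu)\le H(C|K)\le L\nu+O(\nu\ell).$$
As $\langle C\rangle=\nu+\langle A\setminus A_1\rangle-\langle E_0\rangle$, we obtain
$$\langle A\setminus A_1\rangle=O(\nu/\ell^2).\tag{10}$$

*The sets $W$ and $A_1$ have almost the same size.* Put $w=\langle W\rangle$ and $a=\langle A_1\rangle$. By (2), $\ln(1/\kappa)=\ell/2+O(\ln\ell)$. Thus (9) and Lemma 5 give
$$\ell\max(w,a)\le H(W,A_1|Y,K)\le(w+a)\big(\ell/2+O(\ln\ell)\big)+1 .$$
It follows that $|w-a|=O(\varepsilon_A/\ell)$, which proves (i). Subtracting $H(W|Y,K)\ge\ell w$ from the upper bound gives $H(A_1|W,Y,K)=O(\varepsilon_A)$. Together with (7) and (10), this proves (ii).

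*The set $A_1$ almost determines $W$ without $Y$.* Given $(W,X_*)$, we can describe $Z$ with $O(\nu\ell)$ nats. Indeed, use (5) with $c_t=q$ for $Z\cap X_*$, and (6) for $Z\cap E_0$. Then (4) describes $Z'$, and $A_1$ is a subset of $Z'$. Hence
$$H(W,A_1|X_*,K)\le Lw+O(\nu\ell).$$
By conditional independence, $X_*$ can be replaced here by $X_0$. Lemma 4(a) gives $H(A_1|X_0,K)\ge La-O(\nu)$. Subtracting, and using $H(A_1|A)\le\langle A\rangle$, proves (iii).

For general $A$, apply this argument to $A\setminus Z$ and add $A\cap Z$ to $W$. Specifying the two parts of $W$ or of $A$ costs $O(\varepsilon_A)$. The last assertion holds because (4) is symmetric. ∎

Parts (i) and (ii), together with (8), imply
$$H(A|Z,Y,K)=O(\varepsilon_A)\qquad\text{for every }A\subseteq Z'.\tag{11}$$

### D. From Sets to Single Points

We need a form of the Friedgut–Kalai–Naor theorem [18]. The partition test in it resembles Kalai's proof of Arrow's theorem [21].

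**Lemma 7.** *Assign the elements of a finite set independently and uniformly to $S_1,\dots,S_r$, where $r\ge3$. Let $f$ be a $\{0,1\}$-valued set function, and put $\eta=\mathbb E(\sum_if(S_i)-1)^2$. If $23r\sqrt\eta<1$, then some element $t$ satisfies*
$$\mathbb E\big[f(S_1\cup\{t\})-f(S_1\setminus\{t\})\big]\ge1-23r\sqrt\eta .$$

*Proof.* Put $a=1/r$ and $\sigma^2=a(1-a)$. Expand $f(S_1)$ in products of the variables $\xi_t=(1_{\{t\in S_1\}}-a)/\sigma$. The corresponding variables for two different parts have correlation $-1/(r-1)$. Hence
$$\eta=(r\hat f(\emptyset)-1)^2+r\sum_{I\ne\emptyset}\hat f(I)^2\Big[1+(r-1)\Big(\frac{-1}{r-1}\Big)^{|I|}\Big].$$
The bracket vanishes for $|I|=1$ and is at least $3/4$ otherwise. Thus $g=f-a$ and $g_1=\sum_t\hat f(t)\xi_t$ satisfy $\|g-g_1\|_2\le\sqrt\eta$.

The expectation in the statement equals $\hat f(t)/\sigma$, so $|\hat f(t)|\le\sigma$. Using $\mathbb E\xi_t^4\le\sigma^{-2}$ and $\mathbb Eg_1^2\le1/4$, we get $\mathbb Eg_1^4\le1$. Cauchy–Schwarz then gives $|\mathbb Eg^3-\mathbb Eg_1^3|\le3\sqrt\eta$.

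Since $|\mathbb Ef-a|\le\sqrt\eta$, we have
$$\mathbb Eg^3\ge(1-2a)\sigma^2-\sqrt\eta,\qquad\mathbb Eg_1^2\le\sigma^2+\sqrt\eta .$$
Let $c=\max(0,\max_t\hat f(t)/\sigma)$. Then
$$\mathbb Eg_1^3=\frac{1-2a}\sigma\sum_t\hat f(t)^3\le(1-2a)\,c\,\sigma^2+\sqrt\eta .$$
Therefore $(1-c)(1-2a)\sigma^2\le5\sqrt\eta$. The claim follows from $(1-2a)\sigma^2\ge2/(9r)$. ∎

Let $X_0$ be a fresh $x_0$-thinning. Let $T$ be an independent $\mathrm{Bern}(\delta)$ subset of $[n]$. Assign the points of $Z$ independently and uniformly to $S_1,\dots,S_r$. Define
$$\Phi=Z'\cap T,\qquad\bar Z=S_1\cup S_2,\qquad\mathcal H=(K,X_0,T),\qquad\mathcal F=(\mathcal H,\Phi,\bar Z).$$

**Lemma 8.** *There is a directed graph $\mathcal D$ on $[n]$, with loops allowed, that is determined by $\mathcal F$ and has out-degrees at most $e^{2\delta L}$. It contains a random matching, with distinct tails in $Z$ and distinct heads in $Z'$, of expected size $\nu-O(\nu/r)$.*

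*Proof.* For $u\in[n]$ and $S\subseteq[n]$, let
$$\lambda_u(S)=\mathbb P\big(u\in Z'\,\big|\,\mathcal H,\ \Phi\cap[u-1],\ S_1=S\big),$$
taken to be zero when the conditioning event is null. Let $f_u(S)$ be the indicator of $\lambda_u(S)\ge e^{-\delta L}$, and define the lists $\Lambda_i=\{u:f_u(S_i)=1\}$. Markov's inequality and Lemma 4(b) give
$$\langle\Lambda_i\rangle\le e^{\delta L}\nu,\qquad\langle Z'\cap\Lambda_i\rangle\le\nu/r+O(\delta\nu).\tag{12}$$

*Step 1: the lists almost cover $Z'$.* Apply Lemma 6 to $S_i\subseteq Z$, obtaining $W_i\subseteq Z'$. We can describe $Z$ by giving $\bigcup_iW_i$, then each $W_i$, then each $S_i$. By (7), (9) and Lemma 6(ii),
$$\ell\nu\le H(Z|Y,K)\le\ell\,\Big\langle\bigcup_iW_i\Big\rangle+O(r\nu\ln\ell).$$
So the sets $W_i$ miss $O(\delta\nu)$ points of $Z'$ on average.

Next we compare $W_1$ with $\Lambda_1$. Condition on $\mathcal H$, $S_1$, $\Phi\cap[u-1]$ and $W_1\cap T\cap[u-1]$. Let $\alpha_u\le\beta_u$ be the conditional probabilities of $u\in W_1$ and $u\in Z'$. Writing $\lambda_u=\lambda_u(S_1)$, we have
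$$\alpha_u\ln(1/\lambda_u)\le h(\alpha_u)+\beta_u\ln^+(\beta_u/\lambda_u)\le h(\alpha_u)+d(\beta_u\|\lambda_u)+\beta_u .$$
Sum over $u\in T$ and take expectations. The first term contributes at most $H(W_1|S_1,X_0,K)$, and the third at most $\nu$. For the second, expand both sides of
$$H(\Phi|\mathcal H,S_1)\le H(\Phi,W_1\cap T|\mathcal H,S_1)$$
by the chain rule. This bounds its contribution by $\sum_uH(1_{\{u\in W_1\}}|1_{\{u\in Z'\}})\le\nu$. Lemma 6(iii) therefore gives
$$\delta L\,\langle(W_1\cap T)\setminus\Lambda_1\rangle=O(L\nu\ln\ell/\ell).$$
The event $u\in W_1\setminus\Lambda_1$ depends on $T$ only through $T\cap[u-1]$, so it is independent of the event $u\in T$. Thus
$$\langle W_1\setminus\Lambda_1\rangle=O\big(\nu\ln\ell/(\ell\delta^2)\big)=O(\delta\nu).$$
By symmetry among the parts, $\langle Z'\setminus\bigcup_i\Lambda_i\rangle=O(r\delta\nu)$.

*Step 2: most points of $Z'$ are triggered by a single point of $Z$.* Let $\Sigma_u=\sum_if_u(S_i)$. Since $|\Sigma_u-1|=\Sigma_u-1+2\cdot1_{\{\Sigma_u=0\}}$, Step 1 and (12) give
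$$\mathbb E\sum_{u\in Z'}(\Sigma_u-1)^2\le r\,\mathbb E\sum_{u\in Z'}|\Sigma_u-1|=O(r^2\delta\nu).\tag{13}$$
For $t,u\in[n]$, let $c_{tu}$ be the average of $f_u(S\cup\{t\})-f_u(S\setminus\{t\})$ over all $S\subseteq\bar Z$. Draw an edge $t\to u$ when $c_{tu}\ge1/2$. This graph is determined by $\mathcal F$.

Condition on $(Y,Z,Z',\mathcal H)$, and let $\eta_u$ be the conditional mean of $(\Sigma_u-1)^2$. Given $\bar Z$ as well, $S_1$ is a uniform subset of $\bar Z$. So when $23r\sqrt{\eta_u}<1$, Lemma 7 provides $t\in Z$ for which $c_{tu}$ has conditional mean at least $1-23r\sqrt{\eta_u}$.

As $c_{tu}\le1$, the conditional probability that $u$ has no in-neighbor in $Z$ is at most $46r\sqrt{\eta_u}$ in all cases. By (13) and Cauchy–Schwarz, the expected number of such $u\in Z'$ is $O(r^2\sqrt\delta\,\nu)=O(\nu/r)$.

*Step 3: sparsity.* Bessel's inequality on the subsets of $\bar Z$ gives
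$$\mathbb E\sum_{t\in\bar Z}\sum_uc_{tu}^2\le4\langle\Lambda_1\rangle .$$
The value $c_{tu}$ does not depend on whether $t\in\bar Z$, and each $t\in Z$ belongs to $\bar Z$ independently with probability $2/r$. Hence the expected number of edges with tail in $Z$ is at most $8re^{\delta L}\nu$.

*Step 4: the matching.* Let each $u\in Z'$ that has an in-neighbor in $Z$ choose one, and let $Z_1$ be the set of chosen points. Apply Lemma 4(b) to the out-neighborhood of $Z_1$, with the three sets $Z_1,\bar Z,\Phi$. Step 3 verifies the size hypothesis, and Step 2 then gives $\langle Z_1\rangle\ge\nu-O(\nu/r)$.

Keeping one chosen edge for each point of $Z_1$ gives a matching. Finally, delete all edges leaving vertices of out-degree above $e^{2\delta L}$. By Step 3, this removes at most $8re^{-\delta L}\nu$ matching edges on average. ∎

### E. Counting the Edges

Call $u\in Y$ *heavy* if it has more than $1/(p\sqrt r)$ in-neighbors in $Y\setminus\{u\}$. The out-neighborhood of a fresh $(p/4)$-thinning contains each heavy point with probability at least $1/(8\sqrt r)$. By Lemma 4(b), it contains $O(\nu/r)$ points of $Z'$ on average. So $Z'$ has $O(\nu/\sqrt r)$ heavy points on average.

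For $t\in Y$, let $\deg(t)$ count its out-neighbors in $Y\setminus\{t\}$ that are not heavy. These integers are determined by $(Y,\mathcal F)$. We bound both terms of Proposition 1 through them.

*The information term.* Let $X_1$ be a fresh thinning of rate $x_1=p-x_0-q$. Then
$$I(X_1;\mathcal F)\le I(X_1;X_0,Z)+I(X_1,X_0,Z;K)+I(X_1,X_0;Z'|Z,K)\le J+o(\nu).$$
Here the first term is $O(NLp(x_0+q))=o(\nu)$ by Lemma 3. The second is at most $\nu/\ell$, and the third is at most $J$ by data processing.

Reveal the coordinates of $X_1$ in an independent uniform order. Let $\pi_u$ be the probability that $u\in X_1$, given $\mathcal F$, the order and the earlier coordinates. Since $X_1$ is marginally i.i.d.,
$$I(X_1;\mathcal F)=\sum_u\mathbb E\,d(\pi_u\|x_1\theta).$$
Let $E_u$ be the event that $X_1$ contains an earlier in-neighbor of $u$. On $E_u$, use $d(\pi\|y)\ge b\pi-ye^b$ with $b=(1-3\delta)L$. Since $\sum_u\mathbb P(E_u)\le pNe^{2\delta L}$,
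$$I(X_1;\mathcal F)\ge b\sum_u\mathbb P(u\in X_1,\ E_u)-p^2Ne^{-\delta L}.$$

Suppose that $u\in Y$ is not heavy and has $j$ in-neighbors in $Y\setminus\{u\}$. Given $(Y,\mathcal F)$, the probability in this sum is
$$x_1\int_0^1\big[1-(1-x_1y)^j\big]\,dy\ge\tfrac12x_1^2\,j\,(1-r^{-1/2}).$$
Summing over such $u$, and using $p^2L/2=\mu q$, gives
$$J\ge(\mu-o(1))\,q\,\mathbb E\sum_{t\in Y}\deg(t)-o(\nu).\tag{14}$$

*The entropy term.* Apply Lemma 6 to $\Phi$, and let $W^*$ be the union of its witness set with $\bar Z$. Then
$$\langle W^*\rangle=O(\nu/r),\qquad H(\Phi,\bar Z|W^*,Y,K)=O(\nu/r).\tag{15}$$
Remove from the matching all edges with a heavy head or a tail in $W^*$. Each of $Z$ and $Z'$ now has $O(\nu/\sqrt r)$ unmatched points on average.

Given $(Z,Y,K)$, the variables $(X_0,T,\bar Z)$ are independent of $Z'$, so we may condition on them for free. Describe $\Phi$ and the unmatched points of $Z'$ using (11), and the unmatched points of $Z$ using (8). This costs $o(\nu)$. Each matched $t$ then has at most $1+\deg(t)$ possible partners. Hence
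$$H(Z'|Z,Y,K)\le\Psi+o(\nu),\qquad\Psi=\mathbb E\sum_{t\in Z\setminus W^*}\ln(1+\deg(t)).\tag{16}$$

The degrees may depend on $Z$, so we still have to convert $\Psi$ into a sum over $Y$. Put $s=r^{-1/2}$. We have
$$\nu(\ell+1-q)\le H(Z|Y,\mathcal H)\le H(W^*|Y)+H(\Phi,\bar Z|W^*,Y,K)+H(Z\setminus W^*|Y,\mathcal F).$$
Bound the three terms by (7), by (15), and by (5) with $c_t=q(1+\deg(t))^s$. The terms $\nu\ell$ cancel, leaving
$$s\Psi\le q\,\mathbb E\sum_{t\in Y}\big[(1+\deg(t))^s-1\big]+O(\nu\ln\ell/r).$$
The exponential series gives $(1+j)^s-1\le s\ln(1+j)+s^2j$. Therefore
$$\Psi\le q\,\mathbb E\sum_{t\in Y}\big[\ln(1+\deg(t))+s\deg(t)\big]+o(\nu).\tag{17}$$

Combining (14), (16) and (17),
$$H(Z'|Z,Y,K)-J\le q\,\mathbb E\sum_{t\in Y}\big[\ln(1+\deg(t))-(\mu-o(1))\deg(t)\big]+o(\nu).$$
Each $\deg(t)$ is a nonnegative integer, so each bracket is at most $\gamma(\mu-o(1))$. Since $\gamma$ is continuous and $q\langle Y\rangle=\nu$, this proves Proposition 1 and Theorem 1. ∎

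## VI. Summary

The single-letter solution of [1] survives the removal of secrecy from the first link, and from no other link. Once a node after the first has an untapped outgoing link, a scaling limit of the binary region is an optimization over integer block lengths. No formula with a fixed number of letters and bounded auxiliary alphabets can express it. Our targets contain zeros and approach a vertex of the probability simplex, so the argument does not decide what happens when all target probabilities are bounded away from zero.

## Appendix

*1) Proof of Theorem 3 (No Secrecy on Link 1):*

*Achievability:* Take rates that satisfy the inequalities strictly. For each key value, draw an independent codebook as in Lemma 1, with $\rho_1=R_1$ and $\rho_i=I(X;U_i)+\epsilon$ for $i\ge2$. Let $M_i$ index the codeword in layer $i$. Node $i+1$ passes that codeword through $\prod P_{Y_i|U_i}$.

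By Lemma 1, the idealized $X^n$ is nearly i.i.d. and independent of $K$. Now fix $M_2$, which determines all tapped messages. The key and the remaining index select from a two-layer codebook with rates $R_0$ and $R_0+R_1-\rho_2$. For small $\epsilon$, these exceed $I(\mathbf S;U_2)$ and $I(\mathbf S;U_1)$. Lemma 1 shows that $\mathbf S^n$ is nearly i.i.d. given $M_2$, as required.

*Converse:* Put $\mathbf M=(M_2,\dots,M_{m-1})$. The cascade structure and secrecy give
$$nR_i\ge I(X^n;M_i,\dots,M_{m-1},K),\qquad nR_0\ge I(\mathbf S^n;\mathbf M,K)-o(n).$$
Since $X^n-(M_1,K)-\mathbf M$ and $X^n$ is independent of $K$,
$$\begin{aligned}nR_1\ge H(M_1|K)&=I(M_1;\mathbf M|K)+H(M_1|\mathbf M,K)\\&\ge I(X^n;\mathbf M,K)+I(\mathbf S^n;M_1|\mathbf M,K).\end{aligned}$$
Adding the bound on $R_0$ yields
$$n(R_0+R_1)\ge I(\mathbf S^n;M_1,\mathbf M,K)+I(X^n;\mathbf M,K)-o(n).$$

Let $\tau$ be an independent uniform time index, and set $U_i=(M_i,\dots,M_{m-1},K,\tau)$. These variables have the required factorization with $\mathbf S_\tau$. We have $H(\mathbf S^n)=nH(\mathbf S_\tau)-o(n)$, and $X^n$ is i.i.d. Subadditivity of conditional entropy therefore gives all the single-letter inequalities up to $o(1)$.

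To bound the alphabets, view the values of the $U_i$ as a tree and work from the root toward $U_1$. At each vertex, reweight its children while preserving the conditional law of $\mathbf S$. At most $m+1$ conditional entropies in the rate bounds are affected, each linearly in the weights. Preserve all but one and maximize the last. An extreme solution uses at most $|\mathcal S|+m$ children, retains the factorization, and increases no rate bound. Compactness then allows us to pass to the limit. ∎

*2) Proof of Theorem 2 (Arbitrarily Long Cascades):*

The case $\mathcal T=[m-1]$ is [1, Section II-F], and the case $\mathcal T=\{2,\dots,m-1\}$ is Theorem 3.

Otherwise, some link $j\ge2$ is untapped. Use the target (1)–(2), with $Y$ produced at node $j$, $Z$ at node $j+1$, and all other actions constant. Set $R_i=I(X;Y)$ for $i<j$ and $R_i=0$ for $i>j$. Set $R_0=H(Y)$ if some link before $j$ is tapped, and $R_0=H(Y|X)$ otherwise. Let $F'$ be the least achievable $R_j$.

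A three-node code without secrecy can be run by forwarding its first message to node $j$, after padding it once if necessary. Hence $F'\le F_0$.

Conversely, choose a tapped link $i<j$, or take $i=1$ if there is none. Merge the nodes into the groups $\{1,\dots,i\}$, $\{i+1,\dots,j\}$ and $\{j+1,\dots,m\}$. The result is a three-node code, so $F'\ge F$ in the first case and $F'\ge F_0\ge F$ in the second.

Thus $F'$ has the scaling limit of Theorem 1, and the proof of Corollary 1 applies. ∎

## References

[1] S. Satpathy and P. Cuff, "Secure cascade channel synthesis," arXiv:1506.00194.

[2] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[3] C. Bennett, I. Devetak, A. Harrow, P. Shor and A. Winter, "The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[4] M. Bloch and J. Kliewer, "Strong coordination over a line network," *Proc. ISIT*, 2013.

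[5] B. Vellambi, J. Kliewer and M. Bloch, "Strong coordination over multi-hop line networks," arXiv:1602.09001.

[6] J. Körner, "The concept of single-letterization in information theory," in *Open Problems in Communication and Computation*, Springer, 1987.

[7] M. Agarwal, "Non-existence of certain kind of finite-letter mutual information characterization for a class of time-invariant Markoff channels," arXiv:1804.05977.

[8] H. Boche, R. Schaefer and H. V. Poor, "Shannon meets Turing: Non-computability and non-approximability of the finite state channel capacity," arXiv:2008.13270.

[9] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[10] A. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[11] "The capacity of a one-bit MIMO channel almost never has an exact expression: Non-analyticity in the power," arXiv:2612.27133.

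[12] C. T. Li, "First-order theory of probabilistic independence and single-letter characterizations of capacity regions," arXiv:2108.07324.

[13] R. Alweiss, S. Lovett, K. Wu and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, vol. 194, 2021.

[14] K. Frankston, J. Kahn, B. Narayanan and J. Park, "Thresholds versus fractional expectation-thresholds," *Ann. of Math.*, vol. 194, 2021.

[15] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik, "A second moment proof of the spread lemma," arXiv:2209.11347.

[16] M. Göös, T. Pitassi and T. Watson, "Query-to-communication lifting for BPP," *SIAM J. Comput.*, vol. 49, 2020.

[17] A. Kupavskii and D. Zakharov, "Spread approximations for forbidden intersections problems," *Adv. Math.*, vol. 445, 2024.

[18] E. Friedgut, G. Kalai and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.

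[19] A. Gohari and V. Anantharam, "Generating dependent random variables over networks," *Proc. ITW*, 2011.

[20] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[21] G. Kalai, "A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem," *Adv. Appl. Math.*, vol. 29, 2002.
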